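# Local search for $k$-means and $k$-median in products of minor-free and Euclidean metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search with exchanges of $1/\varepsilon^{O(1)}$ centers is an approximation scheme for $k$-means and $k$-median, both in minor-free graphs and in Euclidean space of fixed dimension. We determine what happens in the product of the two. (1) Local search remains a polynomial-time approximation scheme, with exchanges of $2^{O(1/\varepsilon)}$ centers. (2) Exchanges of $2^{\Omega(1/\varepsilon)}$ centers are necessary, already in the product of a tree and a line. (3) In that product, approximation within $1+\Omega(1/\log n)$ is NP-hard. Under the Exponential Time Hypothesis, every approximation scheme therefore takes time doubly exponential in $1/\varepsilon$. The results hold for every fixed positive integer power of the distance.

## 1 Introduction

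This paper concerns the clustering of points that have two kinds of coordinates: a vertex of a graph and a real vector. An event on a road network, recorded together with its time, is such a point.

Cohen-Addad, Klein and Mathieu [CKM] proved that local search is a polynomial-time approximation scheme (PTAS) for $k$-means and $k$-median when either kind of coordinate is present alone. The graph must come from a nontrivial minor-closed family, and the dimension must be fixed. In both cases it suffices to exchange $1/\varepsilon^{O(1)}$ centers at a time. The algorithm is the same in the two settings, so one may ask whether it works when both kinds of coordinates are present.

Their two analyses do not combine. One contracts Voronoi cells to obtain a minor of the graph, and the other cuts space along spheres. But products of a star and a path have arbitrarily large clique minors and unbounded doubling dimension.

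We show that local search does work in the product, at an exponentially higher price. We also show that no algorithm avoids this price. The lower bound holds for a tree times a line, although dynamic programming solves the problem exactly on a tree [Tam] and on a line.

### 1.1 Results

Graphs are finite and connected, with positive edge lengths, when they are used as metric spaces. As in [CKM], the points of such a space are the vertices. A minor-closed family is *nontrivial* if it omits some graph. A metric space has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half the radius; $\mathbb R^d$ has doubling dimension $O(d)$. The product $G\times Y$ has the distance
$$\operatorname{dist}\big((x,y),(x',y')\big)=\sqrt{\operatorname{dist}_G(x,x')^2+\operatorname{dist}_Y(y,y')^2}.$$

Fix an integer $p\ge1$. An instance consists of a list $C$ of $n$ clients (repetitions allowed), a set $F$ of permitted centers, and an integer $k$. The set $F$ may be the whole space. A *solution* is a nonempty set $S\subseteq F$ with $|S|\le k$, and
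$$\operatorname{cost}(S)=\sum_{c\in C}\operatorname{dist}(c,S)^p .$$
The cases $p=1$ and $p=2$ are $k$-median and $k$-means.

> **Algorithm 1** (local search with exchanges of size $s$)
> 1. Let $S$ be any solution.
> 2. While some solution $S'$ has $|S\triangle S'|\le s$ and $\operatorname{cost}(S')<(1-\frac{\varepsilon}{4k})\operatorname{cost}(S)$, replace $S$ by $S'$.
> 3. Return $S$.

**Theorem 1.1 (Products).** *Fix a nontrivial minor-closed family $\mathcal K$ and integers $d,p\ge1$. There is a constant $c_0$ with the following property. Let $G\in\mathcal K$, let $Y$ have doubling dimension at most $d$, and let $0<\varepsilon<1/2$. On every instance in $G\times Y$, every solution returned by Algorithm 1 with $s\ge 2^{c_0/\varepsilon}$ costs at most $(1+\varepsilon)\mathrm{OPT}$.*

**Corollary 1.2.** *For $G\in\mathcal K$ and fixed $d$, both $k$-median and $k$-means have a PTAS in $G\times\mathbb R^d$, whether $F$ is the whole space or a given finite set. It takes time $N^{2^{O(1/\varepsilon)}}$ on inputs of length $N$.*

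The exponential size of the exchanges is necessary.

**Theorem 1.3 (Locality gap).** *For every $p$ there is $c_1>0$ with the following property. For every integer $s\ge2$ there are a tree $T$, an instance in $T\times\mathbb R$, and a solution of cost greater than $(1+c_1/\log s)\mathrm{OPT}$ that no exchange of size $s$ improves.*

The worst ratio between a local and a global optimum is thus $1+\Theta(1/\log s)$ in the product. In each factor alone it is at most $1+s^{-\Omega(1)}$. The next theorem extends the lower bound from local search to all algorithms.

**Theorem 1.4 (Hardness).** *For every $p$ there are $c_2,c_3>0$ such that the following hold for instances in the product of a tree and a line.*

1. *It is NP-hard to approximate the optimum within $1+c_2/\log n$.*
2. *Under the Exponential Time Hypothesis (ETH), no approximation scheme runs in time $N^{O(2^{c_3/\varepsilon})}$. In particular, none runs in time $2^{2^{o(1/\varepsilon)}}N^{O(1)}$ or $N^{\mathrm{poly}(1/\varepsilon)}$.*

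Theorems 1.3 and 1.4 hold when $F$ is the whole space, and also when $F$ is the set of clients.

For $\varepsilon=\omega(1/\log N)$, the running time in Corollary 1.2 is $2^{N^{o(1)}}$. So, under ETH, the accuracy at which the problem becomes NP-hard is of order exactly $1/\log N$. Our results do not decide whether time $2^{2^{O(1/\varepsilon)}}N^{O(1)}$ is achievable.

### 1.2 Related work

Independently of [CKM], Friggstad, Rezapour and Salavatipour [FRS] proved that local search is a PTAS in doubling metrics. Near-linear time schemes are now known in doubling metrics [CFS], and also when only the clients or only the centers are doubling [DHP+]. There is a PTAS for bounded highway dimension [FS]. In $\mathbb R^d$, almost matching upper and lower bounds on the running time are known, and they are singly exponential in a power of $1/\varepsilon$ [CKSS].

None of these classes contains the products of a tree and a line. As far as we know, the guarantees previously available there for arbitrary $k$ were the constants for general metrics, such as $1+2/e+\varepsilon$ for $k$-median [Ope].

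Jartoux and Mustafa [JM] proved polynomial lower bounds on the exchange size for geometric packing and covering problems. The NP-hardness proofs for clustering in the plane [MS, MNV] transmit a bit along a chain of points. Our reduction also uses chains, but they have logarithmic length.

## 2 Techniques

In Sections 2–6, hidden constants depend only on $\mathcal K$, $d$ and $p$. We treat sets of centers as *lists*, whose members are distinguished even when they occupy the same point.

### 2.1 Divisions in products

The analysis in [CKM] splits the union of a local and a global solution into small regions with few boundary points. A client that loses its center can then use a boundary point instead. We prove a randomized, approximate version of this in the product. The boundary points come from the two solutions, so the theorem applies to every $F$.

**Theorem 2.1.** *For $0<\delta\le1/4$ there is $w=2^{O(1/\delta)}$ with the following property. Let $\mathcal L'$ and $\mathcal O'$ be nonempty finite lists of points of $G\times Y$, let $P$ be their disjoint union, and let $r\ge1$ be an integer. There is a random partition of $P$ into regions $P_i$ (possibly empty), each with a set $B_i$ of points of $P$, such that:*

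1. *Always, $|P_i|+|B_i|\le 2r(w+1)$ for every $i$.*
2. *Always, $\sum_i|B_i|\le 4w|P|/r$.*
3. *For all $c\in C$, $u\in\mathcal L'$ and $v\in\mathcal O'$, there is a random variable $X\in[0,1]$ with $\mathbb EX\le2\delta$ such that, whenever $u\in P_i$ and $v\notin P_i$,*
$$\operatorname{dist}\big(c,\;B_i\cup(P_i\cap\mathcal O')\big)\le(1+4X)\max\{\operatorname{dist}(c,u),\operatorname{dist}(c,v)\}.$$

We first treat distances that lie within a factor $\Lambda$ of one another. In such a range, the $Y$-coordinate can be rounded to one of $\Lambda^{O(1)}$ colors. The graph can be replaced by one of treewidth $\Lambda^{O(1)}$, by contracting a shortcut partition as in [CCL+] and deleting a random part.

We then glue the ranges together. Errors occur mainly near the ends of a range, and they average to $O(1/\log\Lambda)$. This is why $\Lambda$ is exponential in $1/\delta$. Randomly shifted ranges of scales were used in [FRS]. Our treatment of a center that is cut off from its nearest counterpart follows ideas in [FRS, CFS].

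### 2.2 Isolation

Opening boundary points uses extra centers. We pay for them by the method of [CKM]: set aside the pairs of centers on which the two solutions essentially agree, and delete a few of the others. We use the following variant of their deletion theorem. It defines isolation by distances, as in [FLNS].

**Theorem 2.2.** *Let $0<\delta\le1/4$, and let $\mathcal L$ and $\mathcal O$ be lists of $k\ge2$ points each in a metric space. There are disjoint pairs $(\ell,g)\in\mathcal L\times\mathcal O$, called isolated, with the following properties. Let $\bar k$ be $k$ minus the number of pairs.*

1. *If $(\ell,g)$ is isolated and $x$ is any other member of either list, then*
$$\operatorname{dist}(\ell,g)\le4\delta\min\{\operatorname{dist}(x,\ell),\operatorname{dist}(x,g)\}.$$
2. *One can delete $\lfloor\delta^{p+1}\bar k/6\rfloor$ non-isolated members of $\mathcal O$ while raising its cost by at most $4^p\delta(\operatorname{cost}(\mathcal L)+\operatorname{cost}(\mathcal O))$.*

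### 2.3 Tightness

If a tree consists of paths leaving a common root, its product with a line is a book with one page for each path. To draw an $m$-vertex graph in the book, put the vertices on the spine and give each edge its own page.

A point at height $h$ on a page is at distance at least $h$ from all other pages. A chain of points can therefore double its step length at each step away from the spine, without disturbing other chains. After $O(\log m)$ steps, a single sideways step brings it above its destination, and it descends. A constant gap for independent set thus becomes a gap of order $1/\log m$ for clustering.

With two graph factors, even a PTAS can be impossible.

**Proposition 2.3.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $p$, $d\ge0$ and nonempty nontrivial minor-closed families $\mathcal K_1,\dots,\mathcal K_q$. Consider instances with a given finite set $F$ in $G_1\times\dots\times G_q\times\mathbb R^d$, where $G_i\in\mathcal K_i$. They admit a PTAS if and only if at most one of the families contains all stars.*

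## 3 Preliminaries

We use five known results.

**Fact 3.1** ([KPR, FT] for graphs; [GKL] for doubling spaces). Let $W$ be a finite subset of $G\in\mathcal K$, or of a space of doubling dimension at most $d$, and let $\Delta>0$. There is a random partition of $W$ into parts of diameter at most $\Delta$ that separates any $x,y$ with probability at most $\beta\operatorname{dist}(x,y)/\Delta$. Here $\beta=O(1)$.

The same holds in $G\times Y$: partition each coordinate with diameter $\Delta/2$. From now on, $\beta$ denotes the constant for the product.

**Fact 3.2** ([CCL+, Theorem 1.2]). For each $b$ there is an integer $\tau$ with the following property. For every $\sigma>0$, the vertices of an edge-weighted $K_b$-minor-free graph can be partitioned into connected clusters of diameter at most $\sigma$. Moreover, after the clusters are contracted, any two vertices that were at distance at most $\sigma$ are joined by a path of at most $\tau$ edges.

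**Fact 3.3** ([DHK]). For each $b$ and each $t\ge2$, the vertices of a $K_b$-minor-free graph can be partitioned into $t$ classes such that deleting any one class leaves treewidth $O_b(t)$.

**Fact 3.4** ([Pip]). For every $s\ge1$ there is a bipartite graph of maximum degree at most 9, with $6s$ inputs and $4s$ outputs, in which every set of at most $3s$ inputs can be matched into the outputs.

**Fact 3.5** ([BK]). Let $\operatorname{ind}(H)$ be the independence number of $H$. There is $\gamma>0$ such that, given an $m$-vertex graph $H$ of maximum degree 3 and an integer $a$, it is NP-hard to distinguish $\operatorname{ind}(H)\ge a$ from $\operatorname{ind}(H)\le a-\gamma m$.

The following standard zero-sum argument takes the place of the balancing lemma of [CM, CKM].

**Lemma 3.6.** *Let $\kappa\ge1$ be an integer. A finite list of integers in $[-\kappa,\kappa]$ with nonnegative sum can be split into groups of at most $2\kappa$ terms, each with nonnegative sum.*

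*Proof.* Append terms equal to $-1$ until the sum is zero. Order the terms by taking a negative term when the partial sum is positive, and a nonnegative term otherwise. All partial sums then lie in $(-\kappa,\kappa]$.

If there are more than $2\kappa$ terms, two of the first $2\kappa+1$ partial sums coincide. This gives a block of at most $2\kappa$ terms with sum zero. Remove it and repeat. At the end, discard the appended terms. ∎

## 4 Clusters in products: Proof of Theorem 1.1

Let $\mathcal L$ be the returned solution and let $\mathcal O$ be any solution. If $k=1$, they differ by an exchange of size at most two, and we are done. Otherwise, repeat points so that both are lists of exactly $k$ members. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$.

Apply Theorem 2.2. Put $q=\lfloor\delta^{p+1}\bar k/6\rfloor$, and let $\mathcal O^*$ be $\mathcal O$ after the $q$ deletions. Let $\mathcal L'$ and $\mathcal O'$ consist of the non-isolated members of $\mathcal L$ and $\mathcal O^*$. Their sizes are $\bar k$ and $\bar k-q$.

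If $\bar k>0$, apply Theorem 2.1 to these two lists with $r=\lceil48w\delta^{-p-1}\rceil$. Then
$$\sum_i|B_i|\le 8w\bar k/r\le\delta^{p+1}\bar k/6 .$$
The left side is an integer, so it is at most $q$. In addition, make each isolated pair a region with empty boundary.

**The exchanges.** Define the *surplus* of a region as
$$|P_i\cap\mathcal L|-|P_i\cap\mathcal O^*|-|B_i| .$$
The surpluses sum to $q-\sum_i|B_i|\ge0$. Each has absolute value at most $\kappa=\lceil 2r(w+1)\rceil$. Group the regions by Lemma 3.6.

For a group $J$, let $P_J$ and $B_J$ be the unions of its regions and of their boundaries. Define
$$\mathcal M_J=(\mathcal L\setminus P_J)\cup(\mathcal O^*\cap P_J)\cup B_J .$$
This set lies in $F$ and has at most $k$ points. It differs from $\mathcal L$ in at most $2\kappa^2=2^{O(1/\varepsilon)}$ points.

A group with no member of $\mathcal L$ has $P_J=B_J=\emptyset$, because its surplus is nonnegative. Discard such groups. At most $k$ remain, so the stopping rule gives
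$$\sum_J\big(\operatorname{cost}(\mathcal M_J)-\operatorname{cost}(\mathcal L)\big)\ge-\frac\varepsilon4\operatorname{cost}(\mathcal L).\tag{1}$$

**Lemma 4.1.** *For a client $c$, put $l_c=\operatorname{dist}(c,\mathcal L)$ and $g_c=\operatorname{dist}(c,\mathcal O^*)$. There is a random variable $X_c\in[0,1]$ with $\mathbb EX_c\le2\delta$ such that*
$$\sum_J\big(\operatorname{dist}(c,\mathcal M_J)^p-l_c^p\big)\le g_c^p-l_c^p+5^pX_c\,(l_c^p+g_c^p).$$

*Proof.* Let $u\in\mathcal L$ and $v\in\mathcal O^*$ serve $c$, and put $D=\max\{l_c,g_c\}$. If $u$ or $v$ is isolated, put $X_c=2\delta$. Otherwise take $X_c$ from Theorem 2.1.

Groups that do not contain $u$ contribute at most zero. If $u$ and $v$ are in the same group, that group contributes at most $g_c^p-l_c^p$, and the lemma follows.

Now suppose that $u$ is in a group $J$ and $v$ is in a different group $J'$. We claim that
$$\operatorname{dist}(c,\mathcal M_J)\le(1+4X_c)D.\tag{2}$$
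If neither center is isolated, this is Theorem 2.1(3). If $u$ is isolated, its partner is opened in $\mathcal M_J$. If $v$ is isolated, its partner belongs to $J'$ and so remains open in $\mathcal M_J$. In either case, Theorem 2.2(1) puts the partner within $4\delta\operatorname{dist}(u,v)\le8\delta D$ of the isolated center. This proves (2).

The solution $\mathcal M_{J'}$ contains both $u$ and $v$. Hence $J$ and $J'$ together contribute at most
$$(1+4X_c)^pD^p+\min\{l_c,g_c\}^p-2l_c^p=g_c^p-l_c^p+\big((1+4X_c)^p-1\big)D^p .$$
By convexity, $(1+4X_c)^p-1\le5^pX_c$. ∎

Sum Lemma 4.1 over the clients, use (1), and take expectations:
$$-\frac\varepsilon4\operatorname{cost}(\mathcal L)\le\operatorname{cost}(\mathcal O^*)-\operatorname{cost}(\mathcal L)+2\cdot5^p\delta\big(\operatorname{cost}(\mathcal L)+\operatorname{cost}(\mathcal O^*)\big).$$
Together with Theorem 2.2(2), this gives
$$\big(1-\varepsilon/4-O(\delta)\big)\operatorname{cost}(\mathcal L)\le\big(1+O(\delta)\big)\operatorname{cost}(\mathcal O).$$
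The theorem follows from the choice of $\delta$. ∎

## 5 Dividing a product: Proof of Theorem 2.1

A *labeled tree* over a point set $P$ is a tree in which each node $t$ carries a nonempty set $R_t\subseteq P$, its *label*. Its *width* is the largest size of a label. We write $[t,t']$ for the path between two nodes, including both ends.

### 5.1 One range of scales

**Lemma 5.1.** *Let $W\subseteq G\times Y$ be finite, with diameter at most $\Delta$, where $\Delta>0$. Let $\emptyset\ne P\subseteq W$ and $0<\eta\le1/2$. There is a random labeled tree over $P$ of width $\eta^{-O(1)}$, with a map $\varphi$ from $W$ to its nodes, that has the following property. For each $c\in W$ and $u\in P$, with probability at least $1-\eta$,*
$$\operatorname{dist}(c,R_t)\le\operatorname{dist}(c,u)+\eta\Delta\qquad\text{for all }t\in[\varphi(c),\varphi(u)].$$

*Proof.* Write $x_G$ and $x_Y$ for the coordinates of a point $x$. Choose $b\ge4$ such that $\mathcal K$ omits $K_b$. Take $\tau$ from Fact 3.2, and put $\sigma=\eta\Delta/(8\tau+4)$.

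Subdivide the edges of $G$ until all have length at most $\sigma$. This creates no $K_b$ minor. Apply Fact 3.2 and contract the clusters, obtaining a $K_b$-minor-free graph $\widehat G$. Choose one vertex in each cluster as its *portal*.

Fix $c$ and $u$. A shortest path from $c_G$ to $u_G$ contains vertices $c_G=x_0,\dots,x_m=u_G$ with consecutive distances at most $\sigma$ and $m\le2\Delta/\sigma+1$. Join the clusters of consecutive vertices by paths of at most $\tau$ edges. This gives a walk in $\widehat G$ through at most $M=O(1/\eta)$ clusters, where $M$ does not depend on $c$ or $u$.

Every vertex of these clusters is within $(2\tau+1)\sigma$ of some $x_i$. So the portal $z$ of any cluster on the walk satisfies
$$\operatorname{dist}_G(c_G,z)+\operatorname{dist}_G(z,u_G)\le\operatorname{dist}_G(c_G,u_G)+\eta\Delta/2.\tag{3}$$

Apply Fact 3.3 to $\widehat G$ with $\lceil M/\eta\rceil$ classes, and delete a uniformly random class. Our tree is a tree decomposition of the remainder, of width $O(\eta^{-2})$. Let $\varphi(x)$ be a bag containing the cluster of $x_G$, or any bag if that cluster was deleted.

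To define the labels, partition the $Y$-coordinates of $W$ into $\eta^{-O(1)}$ *colors*, each of diameter at most $\eta\Delta/2$. For each portal $z$ of a cluster in bag $t$, and each color that occurs in $P$, put into $R_t$ a point of $P$ of that color whose $G$-coordinate is nearest to $z$. If the bag is empty, let $R_t$ consist of any point of $P$.

With probability at least $1-\eta$, no cluster of the walk is deleted. The bags that meet the walk then form a subtree, so every $t\in[\varphi(c),\varphi(u)]$ has a portal $z$ satisfying (3). Let $x\in R_t$ be the point chosen for $z$ and the color of $u$. Then
$$\operatorname{dist}_G(c_G,x_G)\le\operatorname{dist}_G(c_G,u_G)+\eta\Delta/2,\qquad \operatorname{dist}_Y(c_Y,x_Y)\le\operatorname{dist}_Y(c_Y,u_Y)+\eta\Delta/2 .$$
Hence $\operatorname{dist}(c,x)\le\operatorname{dist}(c,u)+\eta\Delta$. ∎

### 5.2 All scales

Consider a labeled tree over $P$ and a map $\varphi$ from $P$ to its nodes. For a point $c$ and $u,v\in P$, let $\operatorname{err}(c,u,v)$ be the least $x\ge0$ such that
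$$\operatorname{dist}(c,R_t)\le(1+x)\max\{\operatorname{dist}(c,u),\operatorname{dist}(c,v)\}\qquad\text{for all }t\in[\varphi(u),\varphi(v)].$$
It is infinite if there is no such $x$.

**Lemma 5.2.** *Let $\emptyset\ne P\subseteq W\subseteq G\times Y$ be finite sets. There is a random labeled tree over $P$ of width at most $w=2^{O(1/\delta)}$, with a map $\varphi$, such that $R_{\varphi(x)}=\{x\}$ for all $x\in P$ and*
$$\mathbb E\min\{1,\operatorname{err}(c,u,v)\}\le\delta\qquad\text{for all }c\in W\text{ and }u,v\in P.$$

*Proof.* Put $\Lambda=\exp((4\beta+4)/\delta)$. Choose $\theta$ uniformly in $[0,1)$, and put $\Delta_j=\Lambda^{j+\theta}$ for $j\in\mathbb Z$.

For each $j$, draw a partition of $W$ from Fact 3.1 with diameter $\Delta_j$. Use the trivial partition when $\Delta_j\ge\operatorname{diam}W$. The *cells of level $j$* are the parts of the common refinement of the partitions with index at least $j$. We use finitely many levels. At the bottom level, $\Delta_j$ is smaller than every positive distance in $W$. At the top level, $\Delta_j\ge\operatorname{diam}W$.

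For each cell $Q$ that meets $P$, we build a labeled tree $\mathcal T_Q$ over $P\cap Q$.

- A bottom cell $\{x\}$ gets a single node with label $\{x\}$. This node is $\varphi(x)$.
- For a cell $Q$ of a higher level $j$, apply Lemma 5.1 to $Q$ and $P\cap Q$, with $\Delta=\Delta_j$, $\eta=1/\Lambda$ and fresh randomness. Call the result $(T_Q,\varphi_Q)$. In each level-$(j-1)$ cell $Q'\subseteq Q$ that meets $P$, choose a representative $x_{Q'}\in P\cap Q'$ by a fixed rule. Form $\mathcal T_Q$ by joining any node of each $\mathcal T_{Q'}$ to the node $\varphi_Q(x_{Q'})$ of $T_Q$.

The tree of the top cell is the desired one. Its width is $\Lambda^{O(1)}=2^{O(1/\delta)}$.

Fix $c,u,v$. If $u=v$, the error is zero. Otherwise, $D=\max\{\operatorname{dist}(c,u),\operatorname{dist}(c,v)\}$ is positive. Condition on $\theta$, and let $j$ satisfy $\Delta_{j-1}<D\le\Delta_j$. The probability that $c,u,v$ do not share a cell of level $j$ is at most
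$$\sum_{i\ge j}2\beta D/\Delta_i\le4\beta D/\Delta_j .$$

Suppose they share the cell $Q$. Let $Q_u$ and $Q_v$ be the level-$(j-1)$ cells of $u$ and $v$, with representatives $u'$ and $v'$. Each node of $[\varphi(u),\varphi(v)]$ is of one of two kinds.

- It lies in $\mathcal T_{Q_u}$ or $\mathcal T_{Q_v}$. Its label then contains a point within $\Delta_{j-1}$ of $u$ or $v$, and hence within $D+\Delta_{j-1}$ of $c$.
- It lies on $[\varphi_Q(u'),\varphi_Q(v')]$. This path is contained in $[\varphi_Q(c),\varphi_Q(u')]\cup[\varphi_Q(c),\varphi_Q(v')]$. By Lemma 5.1, except with probability $2/\Lambda$, all labels on it are within $D+2\Delta_{j-1}$ of $c$.

Therefore
$$\mathbb E\big[\min\{1,\operatorname{err}(c,u,v)\}\mid\theta\big]\le\frac{4\beta D}{\Delta_j}+\frac{2\Delta_{j-1}}D+\frac2\Lambda .$$
The quantity $\log_\Lambda(\Delta_j/D)$ is uniform in $[0,1)$. So both $D/\Delta_j$ and $\Delta_{j-1}/D$ have mean $\int_0^1\Lambda^{-x}\,dx\le1/\ln\Lambda$. The total is at most $(4\beta+4)/\ln\Lambda=\delta$. ∎

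### 5.3 Cutting the tree

*Proof of Theorem 2.1.* Apply Lemma 5.2 to the points of the list $P$, with $W$ consisting of these points and the clients.

For $u\in\mathcal L'$, fix a nearest member $b(u)$ of $\mathcal O'$. Call $u$ *loose* if $\operatorname{err}(u,u,b(u))\ge1$. This has probability at most $\delta$. Put $\psi(u)=\varphi(b(u))$ for loose $u$, and $\psi(x)=\varphi(x)$ for all other members $x$ of $P$.

Modify the tree in four steps.

1. For each member $x$, attach a new leaf to $\psi(x)$, with the same label as $\psi(x)$.
2. Delete the nodes that lie on no path between two new leaves.
3. Replace each node of degree greater than three by a tree of degree-three nodes with the same label.
4. Suppress the nodes of degree two.

The resulting tree has maximum degree at most three and fewer than $2|P|$ nodes. Its leaves are the members of $P$. Every label on the path between members $x$ and $y$ occurs on $[\psi(x),\psi(y)]$ in the old tree.

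Root the new tree at a leaf. While at least $2r$ nodes remain, cut off a lowest subtree with at least $r$ nodes. This makes at most $2|P|/r$ cuts, and every component has fewer than $2r$ nodes.

Let $P_i$ consist of the members in component $i$. Let $B_i$ be the union of the labels of those nodes of the component that are incident to a cut edge. Properties 1 and 2 follow.

For Property 3, put $X=1$ if $u$ is loose, and $X=\min\{1,\operatorname{err}(c,u,v)\}$ otherwise. Then $\mathbb EX\le2\delta$. Suppose that $u\in P_i$ and $v\notin P_i$, and put $D=\max\{\operatorname{dist}(c,u),\operatorname{dist}(c,v)\}$.

If $X<1$, the path from $u$ to $v$ leaves component $i$ at a node whose label lies in $B_i$. That label is within $(1+X)D$ of $c$.

If $X=1$, note that $\operatorname{dist}(u,b(u))\le\operatorname{dist}(u,v)\le2D$. If $b(u)\in P_i$, it is a member of $P_i\cap\mathcal O'$ within $3D$ of $c$. Otherwise $B_i$ contains a label from $[\psi(u),\psi(b(u))]$. For loose $u$, this label is $\{b(u)\}$. For any other $u$, it is within $2\operatorname{dist}(u,b(u))\le4D$ of $u$. In all cases the distance from $c$ is at most $5D$. ∎

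## 6 Freeing centers: Proof of Theorem 2.2

As in [GT], map each $\ell\in\mathcal L$ to a nearest member $a(\ell)$ of $\mathcal O$. For $g\in\mathcal O$, let $\nu(g)$ be a nearest other member of $\mathcal O$, at distance $\rho_g$. If $x\in\mathcal L$ and $a(x)\ne g$, then
$$\rho_g\le\operatorname{dist}(g,x)+\operatorname{dist}(x,a(x))\le2\operatorname{dist}(x,g).\tag{4}$$

Call $(\ell,g)$ *isolated* if $a^{-1}(g)=\{\ell\}$ and $\operatorname{dist}(\ell,g)\le\delta\rho_g$. By (4), every other member of either list is at distance at least $\rho_g/2$ from $g$. It is therefore at distance at least $\rho_g/4$ from $\ell$. This proves Property 1.

Call a non-isolated $g$ *cheap* if it has at most one preimage under $a$. The $\bar k$ non-isolated members of $\mathcal O$ have $\bar k$ preimages in total, so at least $\bar k/2$ of them are cheap.

Put $e_c=\operatorname{dist}(c,\mathcal L)+\operatorname{dist}(c,\mathcal O)$. Suppose that $c$ is served by a cheap $g$ in $\mathcal O$ and by $\ell$ in $\mathcal L$. We claim that $\rho_g\le e_c/\delta$. If $a(\ell)\ne g$, this follows from (4). Otherwise $\ell$ is the only preimage of $g$, and non-isolation gives $\delta\rho_g<\operatorname{dist}(\ell,g)\le e_c$. Consequently
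$$\operatorname{dist}(c,\nu(g))\le2e_c/\delta .$$

The graph with edges $\{g,\nu(g)\}$ is 3-colorable, since each component has at most one cycle. Some color class $I$ of cheap members therefore has size at least $\bar k/6$.

Define the *load* of $g$ as the sum of $e_c^p$ over its clients. Delete the $\lfloor\delta^{p+1}\bar k/6\rfloor$ members of $I$ of least load. Their total load is at most $\delta^{p+1}\sum_ce_c^p$, and their images under $\nu$ survive. The cost rises by at most
$$(2/\delta)^p\,\delta^{p+1}\sum_ce_c^p\le4^p\delta\big(\operatorname{cost}(\mathcal L)+\operatorname{cost}(\mathcal O)\big).\qquad∎$$

## 7 A tree times a line: Proofs of Theorems 1.3 and 1.4

Both theorems follow from an exact simulation of independent set. In this section, hidden constants depend only on $p$. We give the clients rational weights, and replace the weights by repetitions at the end.

**Lemma 7.1.** *Let $H$ be a simple graph with $m\ge2$ vertices and maximum degree at most 9. In polynomial time one can construct*

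- *a graph $H'$, obtained by subdividing each edge of $H$ an even number of times,*
- *a tree $T$ and an instance in $T\times\mathbb R$ with $O(m\log m)$ clients, whose weights lie between $m^{-O(1)}$ and $m^{O(1)}$, and*
- *a number $\Gamma=O(m\log m)$,*

*with the following properties.*

1. *Each independent set $I$ of $H'$ gives a solution $S_I$, consisting of client locations, of cost $\Gamma-|I|/2$.*
2. *Each solution $S\subseteq T\times\mathbb R$ gives an independent set $I(S)$ of $H'$ with $\operatorname{cost}(S)\ge\Gamma-|I(S)|/2$. Moreover, $|I(S)\setminus I|\le|S\setminus S_I|$ for every independent set $I$.*

### 7.1 The construction

**Sites.** The vertices of $H'$ are points of the product, which we call *sites*. Number the vertices of $H$ as $1,\dots,m$. Vertex $u$ becomes the site $(o,8u)$, where $o$ is the root of $T$.

For an edge $e=uv$ with $u<v$, write
$$\rho_e=4(v-u)=a2^j,\qquad 1\le a<2,\quad j\ge2 .$$
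Put $\rho_i=a2^{i-1}$ and $h_i=2a(2^i-1)$. Thus $h_0=0$, $h_i-h_{i-1}=2\rho_i$ and $\rho_e=2\rho_j$.

Attach to $o$ a path of length $h_j$, the *leg* of $e$. Write $e(h)$ for its point at *height* $h$, that is, at distance $h$ from $o$. The leg has vertices at the heights $h_i$ and halfway between consecutive ones. Create two *columns* of sites,
$$(e(h_i),8u)\quad\text{and}\quad(e(h_i),8v),\qquad1\le i\le j .$$
In $H'$, the edge $e$ becomes the path that climbs the first column, crosses between the two top sites, and descends the second column. This path has $2j=O(\log m)$ interior vertices. Let $N'$ be the total number of sites.

**Demands.** A *demand* is a point $c$ with a radius $R_c$ and a prize $\sigma_c$. A point $z$ *earns*
$$f_c(z)=\sigma_c\max\big\{0,\;1-(\operatorname{dist}(c,z)/R_c)^p\big\}$$
from it.

Put $\alpha=1.005$ and $A=\alpha^p/(\alpha^p-1)$. Choose a constant $\xi>0$ with $(1+\xi)^p\le(1+\alpha^p)/2$. Then choose an integer constant $\lambda$ with $\lambda\xi^p\ge9A+1$. There are three kinds of demands.

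- **Links.** A link of *size* $\rho$ has radius $\alpha\rho$ and prize $A$. A point at distance $\rho$ from it earns exactly 1. At the midpoint of each edge of $H'$ we put a link whose size is half the length of the edge. It is *attached* to the two ends of the edge. For each $e=uv$ we also put links of size $\rho_e$ at $(e(h_j),8u-\rho_e)$ and $(e(h_j),8v+\rho_e)$. Each of these is attached only to the nearer top site of the leg. The three links at height $h_j$ are called *horizontal*. Each top site lies midway between its two horizontal links.
- **Anchors.** Each site $x$ has an anchor located at $x$ and attached only to $x$. Its radius $r_x$ is $1/4$ at the root and $\rho_i/4$ at height $h_i$ for $i\ge1$. Its prize is $\lambda$ minus the number of links attached to $x$.
- **Spares.** For $1\le i\le N'$ there is a spare at $(o,-8i)$, with radius $1/4$ and prize $\lambda-1/2$. It is attached to no site.

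A site $x$ has at most nine links, and their sizes lie in $[4r_x,8r_x]$. The point $x$ earns exactly $\lambda$ from the demands attached to it.

**Clients.** Put $\Sigma=\sum_c\sigma_c$. Each demand $c$ becomes a client of weight $\sigma_c/R_c^p$.

For each demand $c$, attach a new leaf to its tree coordinate by an edge of length $R_c$. The point with this leaf as its tree coordinate and the same real coordinate as $c$ is the *guard* $c^*$. It is a client of weight $1000^p\Sigma$. A center at $c^*$ limits the cost of $c$ to $\sigma_c$.

Finally, let $k$ be $N'$ plus the number of guards, and put
$$\Gamma=\Sigma-N'(\lambda-\tfrac12).$$

### 7.2 Properties of the construction

**Lemma 7.2.** *If two distinct demands $c,c'$ are attached to no common site, then $\operatorname{dist}(c,c')\ge R_c+R_{c'}$.*

*Proof.* For this proof, ignore the leaves of the guards and regard the legs as continuous segments. The space is then geodesic. So it suffices to show that the open balls of radii $R_c$ and $R_{c'}$ around the two demands are disjoint.

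Call a demand *low* if it is a spare, an anchor at the root, or the lowest link of a column. Low demands have radius less than 3, and their real coordinates are multiples of 8. Two of them with the same real coordinate share a site. This settles pairs of low demands.

The ball of any other demand stays within its own leg, at heights at least 1. For a horizontal link this holds because $h_j=2\rho_e-2a\ge1.5\rho_e$ and $\rho_e\ge4$. The ball of a low demand reaches height 1 only if the demand is a link, and then only in its own leg. It remains to consider two demands in the same leg.

*Both lie in the same column.* Let $h_i$ be the lowest height of a site of the upper demand. Its ball stays above height $h_i-\rho_i/4$. The sites of the lower demand have height at most $h_{i-1}$, and its ball stays below $h_{i-1}+\rho_i/4$. The balls are disjoint because $h_i-h_{i-1}=2\rho_i$.

*They lie in different columns.* Their distance is at least $2\rho_e$, and each radius is at most $\alpha\rho_e/2$.

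*One is horizontal.* The two outer horizontal links are $4\rho_e$ apart, and each is $3\rho_e$ from the farther column. This leaves a horizontal link and a demand in an adjacent column that is not attached to the top site. The latter has height at most $h_{j-1}=h_j-\rho_e$ and radius at most $\alpha\rho_e/4$. Their distance is at least $\sqrt2\rho_e>\frac54\alpha\rho_e$. ∎

**Lemma 7.3.** *For distinct demands $c$ and $b$, we have $\operatorname{dist}(c,b^*)\ge R_c+1/1000$.*

*Proof.* By construction, $\operatorname{dist}(c,b^*)^2\ge\operatorname{dist}(c,b)^2+R_b^2$. If $c$ and $b$ share no site, use Lemma 7.2 and $R_b\ge1/4$.

Suppose they share a site $x$. If $c$ is the anchor, then $\operatorname{dist}(c,b)\ge4r_x=4R_c$. If $c$ is a link of size $\rho$, then $\operatorname{dist}(c,b)\ge\rho$ and $R_b\ge r_x\ge\rho/8$. So $\operatorname{dist}(c,b^*)\ge\rho\sqrt{65/64}\ge1.007\rho$, and $\rho\ge1$. ∎

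**Lemma 7.4.** *Every point $z\in T\times\mathbb R$ earns at most $\lambda$ from the demands attached to a site $x$. It earns at most $\lambda-1/2$ from any proper subset of them.*

*Proof.* If $\operatorname{dist}(z,x)>\xi r_x$, then $z$ earns at most $\lambda(1-\xi^p)+9A\le\lambda-1$.

Otherwise $z$ has the same tree coordinate as $x$, because every edge of $T$ at that vertex has length at least $r_x$. By the choice of $\xi$ and $\lambda$, the point $z$ earns at least $1/2$ from each demand attached to $x$. So it suffices to bound the total by $\lambda$.

From the anchor and from each non-horizontal link, $z$ earns no more than $x$ does. If $x$ has two horizontal links, their distances from $z$ are $\rho_e+t$ and $\rho_e-t$ for some $t$, and both earnings are positive. By convexity of the $p$-th power, the two earnings sum to at most 2. Hence $z$ earns no more than $x$, which earns $\lambda$. ∎

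*Proof of Lemma 7.1.* Let $S_I$ consist of all guards, the sites in $I$, and $N'-|I|$ of the spares. Since the guards are open, each demand $c$ costs $\sigma_c-\max_{z\in S_I}f_c(z)$. No two sites of $I$ share a demand. Therefore
$$\operatorname{cost}(S_I)\le\Sigma-\lambda|I|-(N'-|I|)(\lambda-\tfrac12)=\Gamma-|I|/2.\tag{5}$$

Now let $S$ be any solution. If its cost exceeds $\Gamma$, take $I(S)=\emptyset$. Otherwise every guard has a center within distance $1/1000$. This center has the guard's leaf as its tree coordinate, so different guards have different centers. It earns nothing from the guard's own demand, and by Lemma 7.3 it earns nothing from any other. Hence at most $N'$ centers of $S$ earn anything.

Each demand $c$ costs at least $\sigma_c-\max_{z\in S}f_c(z)$. If this maximum is positive, assign $c$ to a center that attains it. By Lemma 7.2, any two demands assigned to the same center share a site. Since $H'$ has no triangle, each center receives either a single spare or a set of demands attached to one site.

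Let $I(S)$ be the set of sites all of whose demands are assigned to a single center. Distinct sites of $I(S)$ have distinct centers, because their anchors share no site. Adjacent sites share a link, so $I(S)$ is independent.

By Lemma 7.4, these $|I(S)|$ centers earn at most $\lambda$ each from their assigned demands. Every other center earns at most $\lambda-1/2$. So
$$\operatorname{cost}(S)\ge\Sigma-N'(\lambda-\tfrac12)-|I(S)|/2=\Gamma-|I(S)|/2 .$$

If $x\notin I$, then by Lemmas 7.2 and 7.3 no point of $S_I$ earns anything from the anchor of $x$. The center of each $x\in I(S)\setminus I$ therefore lies in $S\setminus S_I$. This proves Property 2.

Taking $S=S_I$ gives $I(S_I)\subseteq I$. So equality holds in (5), which proves Property 1. ∎

### 7.3 The two lower bounds

*Proof of Theorem 1.3.* Apply Lemma 7.1 to the graph $H$ of Fact 3.4, which has $m=10s$ vertices. The bipartition of $H$ extends to $H'$. Let $I$ be the side that contains the outputs. The other side is larger by $2s$. Hence
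$$\operatorname{cost}(S_I)\ge\mathrm{OPT}+s,\qquad\text{while}\qquad\mathrm{OPT}\le\Gamma=O(s\log s).$$

Let $S$ differ from $S_I$ by an exchange of size at most $s$. Then $I(S)$ contains at most $s$ inputs, and these can be matched into the outputs in $H$.

Lift this matching to $H'$. For a matched edge, take the perfect matching of its whole path. For any other edge, take the perfect matching of the interior of its path. The lifted matching covers $I(S)\setminus I$. Since $I(S)$ is independent, the partners of these vertices lie in $I\setminus I(S)$.

Thus $|I(S)|\le|I|$, and so $\operatorname{cost}(S)\ge\operatorname{cost}(S_I)$. To obtain an unweighted instance, multiply the weights by a common denominator and repeat each client accordingly. ∎

*Proof of Theorem 1.4.* Apply Lemma 7.1 to the graph $H$ of Fact 3.5. Subdividing an edge twice raises the independence number by exactly one. Hence
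$$\mathrm{OPT}=\Gamma-\frac{N'-m}4-\frac{\operatorname{ind}(H)}2 .$$
The two cases of Fact 3.5 give optima that differ by at least $\gamma m/2$, and both optima are $O(m\log m)$. The relative gap is therefore $\Omega(1/\log m)$.

Multiply the weights by a sufficiently large fixed power of $m$ and round them up. Apart from the common scaling, this changes the cost of every solution by a factor of at most $1+1/m$. Now replace the weights by repetitions. The resulting instance has $n$ clients, with $m\le n\le m^{O(1)}$, and it keeps a gap of $\Omega(1/\log m)$ for large $m$. This proves the first statement.

For the second, compose the reductions. A 3-SAT formula with $\nu$ variables becomes an instance of length $N\le\nu^{O(1)}$. A $(1+\varepsilon)$-approximation decides the formula for some $\varepsilon=\Omega(1/\log\nu)$. If $c_3$ is small enough, then $2^{c_3/\varepsilon}\le\sqrt\nu$. The supposed scheme would then decide 3-SAT in time $2^{O(\sqrt\nu\log\nu)}$, contradicting ETH. ∎

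## 8 Postponed proofs

### 8.1 Proof of Corollary 1.2

Suppose first that $F$ is finite. An iteration examines $(|F|+1)^{O(s)}$ exchanges. Every positive cost lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$, so there are $\mathrm{poly}(N)/\varepsilon$ iterations.

Exact square roots are not needed. It suffices to evaluate costs precisely enough to accept every exchange that saves a fraction $\varepsilon/(4k)$ of the cost, and to reject every exchange that saves less than half as much.

If $F$ is the whole space, we use a standard discretization (compare [Mat]). Let $U\subset\mathbb R^d$ be the set of Euclidean coordinates of the clients. For all distinct $y_0,y_1\in U$, with $\rho=|y_0-y_1|$, take a grid that approximates every point of the ball $B(y_0,\rho)$ to within $\varepsilon^2\rho$. Let $U'$ consist of $U$ and all these grids. Then $|U'|\le n^2\varepsilon^{-O(1)}$.

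Given $y\notin U$, let $y_0$ be its nearest point of $U$, at distance $t$. There are two cases.

- Some $y_1\in U$ has $t\le|y_0-y_1|\le t/\varepsilon$. Move $y$ to the corresponding grid. It moves by at most $\varepsilon t$.
- There is no such $y_1$. Move $y$ to $y_0$. Points of $U$ within $t$ of $y_0$ only get closer. All other points of $U$ are farther than $t/\varepsilon$ from $y_0$.

In both cases, no distance to a point of $U$ grows by more than a factor $1+2\varepsilon$. So restricting the centers to $V(G)\times U'$ loses a factor of at most $(1+2\varepsilon)^p$. Apply the finite case and rescale $\varepsilon$. ∎

### 8.2 Proof of Proposition 2.3

Suppose that a minor-closed family omits the star $K_{1,t}$, with $t\ge3$. In each of its graphs, a shortest-path tree has at most $t$ leaves. A ball is therefore covered by $t$ shortest paths from its center, and hence by $2t$ balls of half the radius. A product of a fixed number of doubling spaces is doubling. So if at most one family contains all stars, Theorem 1.1 applies, and the implementation in Section 8.1 gives a PTAS.

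Now suppose that two families contain all stars. Take $H$ and $a$ from Fact 3.5, and two stars with unit edges whose leaves are named $1,\dots,m$. Keep all other coordinates constant. Put a client at $(u,v)$ for every edge $uv$ with $u<v$. Let $F=\{(v,v):1\le v\le m\}$ and $k=m-a$.

The center $(v,v)$ is at distance $2$ from the clients of the edges at $v$, and at distance $2\sqrt2$ from all other clients. If $\operatorname{ind}(H)\ge a$, some $k$ vertices cover all edges. If $\operatorname{ind}(H)\le a-\gamma m$, any $k$ vertices leave at least $\gamma m$ of the at most $3m/2$ edges uncovered. The optimal costs in the two cases differ by a constant factor greater than one. ∎
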